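\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Topk}{\mathrm{Top}_k}
\newcommand{\Rel}{\mathrm{Rel}}

\title{Which Constraints Admit a PTAS for Maximizing\\ the Non-Adaptive Stochastic Top-$k$ Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
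\maketitle

\begin{abstract}
We study the choice of a feasible set that maximizes the expected sum of the $k$ largest of its independent nonnegative discrete random values.
Approximation schemes are known under two incomparable conditions on the constraints.
We give a condition that is necessary and sufficient.
On any class of feasibility families, the following are equivalent:
a PTAS for the expected maximum of two-point variables;
a PTAS for arbitrary discrete laws with $k$ in the input;
and an algorithm, polynomial for each fixed $m$, for a deterministic problem with $m$ nested demands that we call staircase covering.
The same equivalence links EPTASes to fixed-parameter algorithms.
The reductions never inspect the constraints.
Approximate staircase covering transfers with only an $\eps$ loss, which raises the ratio on cuts from about $0.467$ to $0.8780-\eps$ (randomized).

Linear optimization is not a sufficient condition.
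An $\alpha$-approximation for max-sum is known to give ratios arbitrarily close to $\alpha/(1+\alpha)$.
For every rational $\alpha\in(0,1]$ we construct a class on which this is optimal for every fixed $k$, unless $P=NP$.
On independent sets of bipartite graphs, where max-sum is exactly solvable, the threshold is $1/2$ unless $NP$ has randomized subexponential-time algorithms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A seller of $k$ identical licenses has to decide which firms to invite to an auction.
Budgets and conflicts of interest restrict the invitation list to a family $\F\subseteq2^{[n]}$.
Firm $i$ will value a license at $X_i$, where the $X_i$ are independent and have known laws.
The welfare of the auction is $\Topk(S)$, the sum of the $k$ highest values in the invited set $S$ (of all of them if $|S|<k$).
The seller wants to approach $\OPT=\max_{S\in\F}\E[\Topk(S)]$.
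For which constraints is this possible?

Liu~\cite{liu} gives a PTAS for every $k$ in two situations: when $\F$ is defined by a fixed number of packing inequalities, and when $\F$ has a pseudopolynomial exact-sum algorithm.
These conditions are incomparable, so neither is the right one.
For general $\F$, the same paper turns an $\alpha$-approximation for deterministic max-sum into a ratio arbitrarily close to $\alpha/(1+\alpha)$.
It argues that the earlier schemes for $k=1$ do not carry over to larger $k$, and it leaves open which families have a PTAS and which have an EPTAS.

We answer these two questions by an equivalence with one deterministic problem.
Give each element a weight and a date in $\{1,\dots,m\}$.
Suppose some feasible set delivers weight at least $j$ by date $j$, for every $j\le m$.
\emph{Staircase covering} asks for a feasible set that is never more than one unit behind this schedule.
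A class of families has a PTAS exactly when staircase covering is polynomial for every fixed $m$.
It has an EPTAS exactly when staircase covering is fixed-parameter tractable in $m$.

The criterion does not mention $k$.
Hence a scheme for the expected maximum, even one that accepts only two-point laws, can be used as a black box to build a scheme for every $k$ and all discrete laws on the same constraints.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt]
\item On every class of families, a PTAS for one fixed $k$, a PTAS for all $k$, and tractability of staircase covering are equivalent. The same holds for EPTASes (Theorem~\ref{thm:main}).
\item A $\rho$-approximate staircase solver gives ratio $\rho-\eps$ for every $k$ (Theorem~\ref{thm:transfer}).
Both maximization schemes of~\cite{liu} follow in a few lines.
We also obtain a randomized PTAS for matroid intersection with a fixed number of budgets, and randomized ratio $0.8780-\eps$ on cuts (Corollary~\ref{cor:inst}).
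\item For every rational $\alpha\in(0,1]$ and every fixed $k$, the ratio $\alpha/(1+\alpha)$ is the best that an $\alpha$-approximation for max-sum can guarantee, unless $P=NP$ (Theorem~\ref{thm:alpha}).
In particular, exact linear optimization does not imply a PTAS.
\item On independent sets of bipartite graphs the threshold is $1/2$ for every fixed $k$, unless $NP$ has randomized subexponential-time algorithms (Theorem~\ref{thm:bip}).
\item The usual sufficient condition from multicriteria optimization is not necessary, unless $P=NP$ (Proposition~\ref{prop:pareto}).
\end{enumerate}
All results concern non-adaptive maximization.
The appendix contains the proofs.

\section{Related work}
\label{sec:related}

\paragraph{Expected maxima and Top-$k$ sums.}
Chen et al.~\cite{chen} gave a PTAS for the expected maximum based on void probabilities.
Under a cardinality constraint there are EPTASes for the maximum~\cite{mehta,segev}, an extension to Top-$k$ sums~\cite{segev}, and an adaptive PTAS for constant $k$~\cite{fu}.
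The closest work is~\cite{liu}.
We take from it the layer-cake view of the objective, the inequality of Lemma~\ref{lem:pb}, and the idea of bucketing probabilities on each layer.

\paragraph{Multicriteria optimization.}
Papadimitriou and Yannakakis~\cite{py} characterized approximate Pareto sets by a gap problem with several linear criteria.
Li and Yuan~\cite{liyuan} used Poisson approximation to reduce monotone expected-utility problems to multicriteria minimization.
Our sufficiency proof belongs to that tradition, but it has to work from a weaker primitive in order to have a converse.

\paragraph{Budgets and hardness.}
The ratio $\alpha/(1+\alpha)$ also arises from Lagrangian relaxation of budgeted subset selection~\cite{kst}.
Doron-Arad and Shachnai~\cite{das} give a threshold of $1/2$ for budgeted independent set in bipartite graphs under the Small-Set Expansion Hypothesis, by passing to tuples of vertices.
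We also pass to tuples, but start from Khot's quasi-random PCP~\cite{khot}.
Hiding an NP witness in a list-decodable code follows Dobzinski and Vondr\'ak~\cite{dv}.
Table~\ref{tab:landscape} compares our results with~\cite{liu}.

\begin{table}[t]
\caption{Maximizing $\E[\Topk]$. The last two rows use the complexity assumptions of Theorems~\ref{thm:alpha} and~\ref{thm:bip}.}
\label{tab:landscape}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Feasibility & From~\cite{liu} & This paper\\
\midrule
arbitrary class & two sufficient conditions & criterion for PTAS and EPTAS\\
matroid intersection, $O(1)$ budgets & $1/2-\eps$ & randomized PTAS\\
cuts & about $0.467$ & $0.8780-\eps$, randomized\\
$\alpha$-approximate max-sum & $\alpha/(1+\alpha)-\eps$ & optimal in general\\
bipartite independent sets & $1/2-\eps$ & threshold is $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Technical overview}
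\label{sec:overview}

\paragraph{The maximum as a potential function.}
Let element $i$ be nonzero with probability $1-\beta^{-w_i}$, and let earlier dates carry larger values.
For suitable values, $\E[\max]$ is a decreasing affine function of $\sum_j\beta^{\Delta_j}$, where $\Delta_j$ is the shortfall at date $j$.
This is the exponential potential familiar from fractional covering~\cite{pst}.
A near-minimizer has every shortfall at most one.

\paragraph{What a staircase can enforce.}
Placing several additive criteria at geometrically spaced dates does not enforce all of them, because a large excess in an early criterion can pay for later ones.
It does enforce each criterion that is not preceded by a large excess.
We call this guarantee priority covering.

\paragraph{Why that suffices for Top-$k$.}
The objective is an integral over heights $t$ of $\E[\min(k,N(t))]$, where $N(t)$ counts the values above $t$.
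We order the criteria from the highest layer to the lowest.
A large excess at one layer means that $\E[N(t)]$ is much larger than $k$.
That layer and all lower ones are then saturated, so the criteria that go unenforced are not needed.
Heights are measured in units of about $\OPT/k$ and probability mass in units of $k$.
The number of criteria is then independent of $k$, and one argument covers small and large $k$.

\paragraph{Hardness from two scales.}
Split the ground set into rare large values and frequent small ones.
A good set needs a nearly maximal amount of the first kind and a small share of the second.
Such a set is almost useless for linear objectives, which prefer to take much more of the second kind.
We make good sets hard to find while max-sum stays easy, first with Reed--Solomon codes and then in bipartite graphs.

\section{Model and main theorems}
\label{sec:model}

A \emph{class} is a set of strings, each encoding $n$ in unary and a nonempty family $\F\subseteq2^{[n]}$.
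We assume only that some member of $\F$ can be found in polynomial time, which any approximation algorithm requires.
All algorithms return members of $\F$ and respect their time bounds, even if a promise fails.
We write $|I|$ for the input length and $g$ for an unspecified function that may change between occurrences.
A \emph{two-point} law $B(a,p)$ equals $a$ with probability $p$ and is otherwise $0$.
\emph{Max-sum} is the problem of maximizing $w(S)=\sum_{i\in S}w_i$ over $\F$, for $w\ge0$.

\begin{problem}[Stochastic Top-$k$ sum]
\label{pr:topk}
Given $\F$, an integer $k\ge1$, and independent nonnegative $X_1,\dots,X_n$ as finite lists of rational atoms and masses, maximize $V(S):=\E[\Topk(S)]$ over $S\in\F$.
\end{problem}

A PTAS reaches $(1-\eps)\OPT$ in time $g(\eps)|I|^{g(\eps)}$, and an EPTAS does so in time $g(\eps)|I|^{O(1)}$.

\begin{problem}[Staircase covering]
\label{pr:stair}
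The input is $\F$, an integer $m\ge1$, rational weights $w_i\ge0$, and dates $t_i\in[m]$.
Write $w_{\le j}(S)=\sum_{i\in S:\,t_i\le j}w_i$.
The promise is that some $S^*\in\F$ has $w_{\le j}(S^*)\ge j$ for all $j\in[m]$.
For $\rho\in(0,1]$, a \emph{$\rho$-solver} returns $S\in\F$ with
\[
w_{\le j}(S)\ge\rho j-1\qquad\text{for all }j\in[m].
\]
\end{problem}

\begin{theorem}[Characterization]
\label{thm:main}
For every class, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For some fixed $k\ge1$, Problem~\ref{pr:topk} has a PTAS on two-point laws.
\item For $k=1$, Problem~\ref{pr:topk} has a PTAS on two-point laws.
\item Problem~\ref{pr:topk} has a PTAS, with arbitrary discrete laws and $k$ in the input.
\item Staircase covering has a $1$-solver with running time $g(m)|I|^{g(m)}$.
\end{enumerate}
They remain equivalent with EPTAS in (a)--(c) and time $g(m)|I|^{O(1)}$ in (d).
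Both equivalences also hold for bounded-error randomized algorithms.
\end{theorem}

The implication from (d) to (c) is the case $\rho=1$ of the next theorem.

\begin{theorem}[Transfer]
\label{thm:transfer}
Given a $\rho$-solver for $\F$ and $\eps>0$, one can find $S\in\F$ with $V(S)\ge(\rho-\eps)\OPT$.
The algorithm takes $g(\eps)|I|^{O(1)}$ steps and solver calls, and every call has $m\le g(\eps)$.
The function $g$ does not depend on $k$ or $\F$.
\end{theorem}

\begin{theorem}[The max-sum ratio is optimal]
\label{thm:alpha}
For every rational $\alpha\in(0,1]$ there is a class of downward-closed families with a polynomial-time membership test such that:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item max-sum has a polynomial-time $\alpha$-approximation, which is exact when $\alpha=1$;
\item for all fixed $k\ge1$ and $\eps>0$, achieving ratio $\alpha/(1+\alpha)+\eps$ for Problem~\ref{pr:topk} is NP-hard, even on two-point laws.
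\end{enumerate}
\end{theorem}

\begin{theorem}[Bipartite independent sets]
\label{thm:bip}
Fix $k\ge1$ and $\eps>0$.
Unless $NP\subseteq\bigcap_{\zeta>0}\mathrm{BPTIME}(2^{n^\zeta})$, no randomized polynomial-time algorithm achieves ratio $1/2+\eps$ for Problem~\ref{pr:topk} on independent sets of bipartite graphs, even on two-point laws.
\end{theorem}

Since $V$ is monotone and subadditive, the better side of the bipartition achieves $1/2$.

A \emph{$\rho$-Pareto algorithm} for $D$ criteria receives nonnegative additive functions $u_1,\dots,u_D$.
If some feasible set has every $u_j\ge1$, it returns one with every $u_j\ge\rho$.
Applied to $u_j=w_{\le j}/j$, it is a $\rho$-solver, and it is a $1$-solver when $\rho\ge1-1/m$.
The converse fails.

\begin{proposition}[Pareto algorithms are not necessary]
\label{prop:pareto}
There is a class of downward-closed families on which Problem~\ref{pr:topk} has a PTAS, but which has no polynomial-time $\rho$-Pareto algorithm for two criteria, for any constant $\rho>0$, unless $P=NP$.
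\end{proposition}

\section{Preliminaries}
\label{sec:prelim}

For a vector $p$ of probabilities, let $N(p)$ be a sum of independent Bernoulli variables with these means, and put $f(p)=\E[\min(k,N(p))]$.
Let $f_S(t)$ be $f$ evaluated at $(\Pr[X_i>t])_{i\in S}$, and let $\mu_S(t)=\sum_{i\in S}\Pr[X_i>t]$.
Both are nonincreasing in $t$.
Exactly $\min(k,\#\{i\in S:X_i>t\})$ of the $k$ largest values exceed $t$, so
\begin{equation}
\label{eq:layer}
V(S)=\int_0^\infty f_S(t)\,dt.
\end{equation}
The integrand changes only at atoms and can be computed by dynamic programming.
Hence $V(S)$ can be evaluated exactly in polynomial time.

\begin{lemma}[\cite{liu}]
\label{lem:pb}
If $\mu=\sum_ip_i$, then $k\mu/(k+\mu)\le f(p)\le\min(k,\mu)$.
Deleting coordinates of total mass $\nu$ lowers $f$ by at most $\nu$.
\end{lemma}

Fix $\eps\in(0,1/2)$ and let $J$ be the least integer with $(1-\eps)^J\le\eps$.
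The \emph{buckets} are $I_0=(0,(1-\eps)^J]$ and $I_l=((1-\eps)^l,(1-\eps)^{l-1}]$ for $1\le l\le J$.

\begin{lemma}[Bucket domination]
\label{lem:bucket}
Let $p,q$ be vectors of probabilities, possibly of different lengths, and let $\lambda\in(0,1]$.
If $\sum_{i:\,q_i\in I_l}q_i\ge\lambda\sum_{i:\,p_i\in I_l}p_i$ for all $0\le l\le J$, then $f(q)\ge\lambda(1-\eps)f(p)$ for every $k$.
\end{lemma}

The hypothesis consists only of lower bounds on additive quantities, and the loss is independent of $k$.
Appendix~\ref{app:prelim} proves both lemmas.

\section{From an approximation scheme to staircase covering}
\label{sec:necessity}

\begin{proposition}
\label{prop:necessity}
Fix $k\ge1$.
For a staircase instance, put $\beta=2m$ and $\Gamma=\sum_{j=1}^m\beta^j$.
A $1$-solver can be implemented with $O(n^{k-1})$ calls to an algorithm of ratio $1-1/(16k\Gamma)$ for Problem~\ref{pr:topk} on the same $\F$ with two-point laws.
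The remaining work is polynomial in $|I|$ and $m$.
\end{proposition}

For $k=1$ a single call suffices.
For larger $k$ we guess $k-1$ elements of $S^*$ and let them occupy the first $k-1$ places.
See Appendix~\ref{app:necessity}.

\section{Priority covering}
\label{sec:priority}

\begin{definition}
Let $u_1,\dots,u_D$ be nonnegative additive set functions.
A set $S$ is \emph{$(\theta,L)$-good} if for every $j$, either $u_j(S)\ge\theta$ or $u_{j'}(S)\ge L$ for some $j'\le j$.
\end{definition}

In the next two lemmas $L\ge1$ and $\eta\in(0,1/4)$, and some $S^*\in\F$ has $u_j(S^*)\ge1$ for all $j$.

\begin{lemma}[Disjoint supports]
\label{lem:disjoint}
If the $u_j$ have pairwise disjoint supports, one call to a $\rho$-solver with $m=\lceil2L/\eta\rceil^D$ returns a $(\rho-\eta,L)$-good set.
\end{lemma}

\begin{lemma}[Arbitrary supports]
\label{lem:priority}
In general, $g(D,L,\eta)$ calls to a $\rho$-solver, each with $m\le g(D,L,\eta)$, produce a list that contains a $(\rho-4\eta,L)$-good set.
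The remaining work is $g(D,L,\eta)|I|^{O(1)}$.
\end{lemma}

The second lemma groups elements by the ratios between their criteria and keeps one criterion per group.
It is the step that lets two-point laws simulate arbitrary ones.
See Appendix~\ref{app:priority}.

\section{From staircase covering to Top-\texorpdfstring{$k$}{k}}
\label{sec:transfer}

In this section $\eps$ is an internal accuracy, with $1/\eps$ an integer and $\eps\le\rho/6$.
Assume $\OPT>0$, and let $T$ be the power of two with $kT\le\OPT<2kT$.
Put
\[
M=T/\eps,\qquad h=1/\eps^2,\qquad \theta_r=r\eps T\quad(1\le r\le h),\qquad \tau(S)=\sum_{i\in S}\E[(X_i-M)_+].
\]

\begin{lemma}[Layers and a linear tail]
\label{lem:proxy}
Let $U(S)=\tau(S)+\eps T\sum_{r=1}^hf_S(\theta_r)$.
Every $S\in\F$ satisfies
\[
(1-2\eps)U(S)\le V(S)\le U(S)+\eps kT,\qquad\tau(S)\le3kT.
\]
\end{lemma}

With $p_{i,r}=\Pr[X_i>\theta_r]$, define the additive \emph{features}
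\[
a_0(S)=\frac{\tau(S)}{kT},\qquad
a_{r,l}(S)=\frac1k\sum_{i\in S:\,p_{i,r}\in I_l}p_{i,r}\qquad(1\le r\le h,\ 0\le l\le J).
\]
List $a_0$ first, then the features of layer $h$, then those of layer $h-1$, and so on.
Set $\Lambda=1/\eps^2$ and $\gamma=\eps^2/(J+1)$.
Algorithm~\ref{alg:main} is the algorithm of Theorem~\ref{thm:transfer}; it is analyzed in Appendix~\ref{app:transfer}.

\begin{algorithm}[ht]
\caption{Top-$k$ sum from a staircase solver}
\label{alg:main}
\begin{algorithmic}[1]
\For{each power of two $T$ with $\frac12\min\{\E[X_i]:\E[X_i]>0\}\le kT\le\sum_i\E[X_i]$}
  \For{each way of dropping some features and giving every other feature $a$ a target $z_a\in\{\gamma(1+\eps)^e:e=0,1,\dots\}$ with $z_a\le\Lambda$}
    \State Apply Lemma~\ref{lem:priority} to the functions $a/z_a$ in the listed order, with $\eta=\eps$ and $L=\Lambda/\gamma$
  \EndFor
\EndFor
\State \Return the set of largest $V$ among all sets produced
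\end{algorithmic}
\end{algorithm}

\section{Limits of a max-sum oracle}
\label{sec:limits}

Both lower bounds use the same laws.
Fix $k$, $\alpha\in(0,1]$ and $\delta\in(0,1/2)$.
Let the ground set be a disjoint union $P\cup Q$, and let $a\ge k/\alpha$ and $b\ge k/\delta$.
Call $S$ \emph{full} if $|S\cap P|\ge a$ and $|S\cap Q|\ge b$.
Call it \emph{lopsided} if
\[
|S\cap P|\le\delta a,\qquad\text{or}\qquad |S\cap P|\le\alpha(1+2\delta)a\ \text{ and }\ |S\cap Q|\le\delta^2b.
\]

\begin{lemma}[Two scales]
\label{lem:two}
Give the elements of $P$ the law $B(1/\delta,\delta k/(\alpha a))$ and those of $Q$ the law $B(1,k/(\delta b))$.
Then lopsided sets have $V\le k(1+3\delta/\alpha)$, and full sets have $V\ge k\bigl(\frac1{1+\delta}+\frac{1-\delta}{\alpha+\delta}\bigr)$.
The ratio of these bounds tends to $\alpha/(1+\alpha)$ as $\delta\to0$.
\end{lemma}

It remains to build families in which it is hard to tell whether some feasible set is full or all are lopsided.

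\paragraph{Hidden codewords.}
Let $\ell\ge2$, let $q$ be a prime in $[\ell^5,2\ell^5]$, and put $s=4\ell^3$.
For $y\in\{0,1\}^\ell$, let $C_y\subseteq\mathbb{F}_q^2$ be the graph of the polynomial $\sum_jy_jx^{j-1}$.
A \emph{level set} of a weight function $w$ is a set $\{i:w_i>t\}$ with $t\ge0$.

\begin{lemma}[Decoding]
\label{lem:decode}
Given $w\ge0$ on $\mathbb{F}_q^2$, one can compute in polynomial time a list $\mathcal L(w)\subseteq\{0,1\}^\ell$ with the following property.
If $y\notin\mathcal L(w)$ and $A$ is a level set with $|A|>s$, then $|C_y\cap A|\le|A|/\ell$.
\end{lemma}

\paragraph{Bipartite graphs.}
We use the following form of Khot's quasi-random PCP.
The set $\Omega$ indexes the proof, and $\mathcal E$ lists the query sets of the verifier.

\begin{theorem}[Khot~\cite{khot}]
\label{thm:khot}
For every $\zeta>0$ there are an integer $d$, constants $0<c_0<c\le1$, and a reduction running in time $2^{O(\nu^\zeta)}$ on SAT instances of size $\nu$.
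It outputs a set $\Omega$ and a list $\mathcal E$ of subsets of $\Omega$, each of size at most $d$.
If the instance is satisfiable, some subset of size $|\Omega|/2$ contains at least a $c$ fraction of $\mathcal E$.
Otherwise every such subset contains at most a $c_0$ fraction.
\end{theorem}

Khot's constants are $c=(1-O(1/d))2^{1-d}$ and $c_0=2^{-d}+2^{-20d}$ for large $d$; we need only $c>c_0$.
We amplify this gap by a randomized product~\cite{bs} on one side of the graph and a threshold product on the other.
Soundness rests on a dense case of the container method~\cite{bms,st}, which we prove directly.

\begin{lemma}[Containers]
\label{lem:container}
Let $\gamma,\delta\in(0,1/2)$ and $\theta=(1+\gamma)/2$, and let the integer $r$ satisfy $e^{-\gamma^2r/2}\le\delta/4$.
There is $K=K(r,\delta)$ with the following property.
Let $|\Omega|=N\ge2$ and $A\subseteq\Omega^r$ with $|A|\ge\delta N^r/2$.
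Call $H\subseteq\Omega$ light if no tuple of $A$ has more than $\theta r$ coordinates in $H$.
Then there are at most $N^K$ subsets of $\Omega$, each of size at most $(1/2+\gamma)N$, such that every light set lies in one of them.
\end{lemma}

Appendix~\ref{app:limits} proves these lemmas, Theorems~\ref{thm:alpha} and~\ref{thm:bip}, and Proposition~\ref{prop:pareto}.

\section{Instantiations}
\label{sec:inst}

\begin{corollary}
\label{cor:inst}
With $k$ in the input, Problem~\ref{pr:topk} admits:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item a PTAS on families defined by a fixed number $d$ of nonnegative packing inequalities;
\item a PTAS on families where a set of prescribed integer weight can be found, if one exists, in time polynomial in the encoding of $\F$ and the largest weight;
\item a randomized PTAS on common independent sets of two matroids with polynomial-time independence tests, and on matchings, even with a fixed number of additional packing inequalities;
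\item randomized ratio $0.8780-\eps$ on the cuts of a graph, in polynomial time for each fixed $\eps>0$.
\end{enumerate}
\end{corollary}

Parts (i) and (ii) are the two maximization schemes of~\cite{liu}, here with a worse dependence on $\eps$.
Part (iv) is within $0.001$ of the best possible constant under the Unique Games Conjecture.
Indeed, the lottery encoding of~\cite{liu} transfers Max-Cut hardness to $k=1$, and the conjecture rules out every constant above $0.87856\ldots$ for Max-Cut~\cite{kkmo,moo}.
A recent preprint~\cite{openai} obtains the same Max-Cut bound from $P\ne NP$.
The four solvers are in Appendix~\ref{app:inst}.

\section{Conclusion and Open Problems}
\label{sec:concl}

Whether a class of constraints has a PTAS or an EPTAS is decided at $k=1$ on two-point laws, and equally by a deterministic covering problem.
Linear optimization alone guarantees $\alpha/(1+\alpha)$ in the limit and, unless $P=NP$, nothing better.
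Several questions remain.
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item Our reductions lose more than a polynomial in the accuracy, so they say nothing about FPTASes. Does an FPTAS for $k=1$ give one for every $k$?
\item The characterization is computational. Is there a structural description of the tractable classes, for instance among independent sets of hereditary graph classes?
\item Can Theorem~\ref{thm:main} be extended to adaptive probing?
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:pb}]
The upper bound is immediate.
The deletion bound holds because $\min(k,\cdot)$ is $1$-Lipschitz.
For an integer $N\ge1$ we have $\min(k,N)\ge kN/(k+N-1)$.
Let $N_{-i}$ omit the $i$th summand of $N(p)$.
By independence and Jensen's inequality,
\[
f(p)\ge\sum_ip_i\,\E\Bigl[\frac{k}{k+N_{-i}}\Bigr]\ge\frac{k\mu}{k+\mu}.\qedhere
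\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bucket}]
For nonnegative integer random variables, write $Y\preceq Y'$ if $\E\phi(Y)\le\E\phi(Y')$ for every bounded nondecreasing concave $\phi$.
This order is preserved by independent sums.
We use a classical comparison going back to Hoeffding~\cite{hoeffding}:
\begin{equation}
\label{eq:major}
\max_ix_i\le\min_iy_i\ \text{ and }\ \sum_ix_i\le\sum_iy_i\quad\Longrightarrow\quad N(x)\preceq N(y).
\end{equation}
To see it, note that $x\mapsto\E\phi(N(x))$ is symmetric and nondecreasing.
In any two coordinates it has the form $c_0+c_1(x_1+x_2)+c_2x_1x_2$, where $c_2$ is an expected second difference of $\phi$ and so is nonpositive.
The function is therefore Schur-convex.
After padding with zeros, $y$ weakly majorizes $x$, and \eqref{eq:major} follows from~\cite[3.A.8]{moa}.

Put $p'=\lambda(1-\eps)p$.
Keeping each success of $N(p)$ independently with probability $\lambda(1-\eps)$ shows that $f(p')\ge\lambda(1-\eps)f(p)$.
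Let $x^l$ list the $p'_i$ with $p_i\in I_l$, and let $y^l$ list the $q_i\in I_l$.
It suffices to prove $N(x^l)\preceq N(y^l)$ whenever $x^l$ is nonempty, in which case $y^l$ is nonempty too.

For $l\ge1$, the entries of $x^l$ are at most $(1-\eps)^l$ and those of $y^l$ are larger, so \eqref{eq:major} applies.
For $l=0$, each entry $x$ of $x^0$ is at most $\eps$, so $-\ln(1-x)\le x/(1-\eps)$.
Hence $N(x^0)$ is stochastically dominated by a Poisson variable of mean $\nu=\sum_ix^0_i/(1-\eps)\le\sum_iy^0_i$.
For large $n'$, \eqref{eq:major} gives $\mathrm{Bin}(n',\nu/n')\preceq N(y^0)$.
Letting $n'\to\infty$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:necessity}}
\label{app:necessity}

\begin{proof}[Proof of Proposition~\ref{prop:necessity}]
We make one call for each $Z\subseteq[n]$ with $|Z|\le k-1$ and return any output that meets the staircase bounds.
It suffices to exhibit one successful call.

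If $|Z|<k-1$, set $X_i=1$ on $Z$ and $X_i=0$ elsewhere, so that $V(S)=|S\cap Z|$.
When $|S^*|<k-1$, the call with $Z=S^*$ loses less than $1$.
It returns a superset of $S^*$, which is a solution.

If $|Z|=k-1$, define
\[
v_j=\frac1\Gamma\sum_{l=j}^m\beta^{\,l-w_{\le l}(Z)}\quad(j\in[m]),\qquad v_{m+1}=0,
\]
so that $1\ge v_1>\dots>v_m>0$.
Set $X_i=3$ for $i\in Z$, and give each $i\notin Z$ the law $B(v_{t_i},1-\beta^{-w_i})$.
For $S\supseteq Z$, the maximum over $S\setminus Z$ is at least $v_j$ with probability $1-\beta^{-w_{\le j}(S\setminus Z)}$.
Therefore
\begin{equation}
\label{eq:potential}
V(S)=3(k-1)+\sum_{j=1}^m(v_j-v_{j+1})\bigl(1-\beta^{-w_{\le j}(S\setminus Z)}\bigr)
=3(k-1)+v_1-\frac{\Psi(S)}\Gamma,
\end{equation}
where $\Psi(S)=\sum_{j=1}^m\beta^{\,j-w_{\le j}(S)}$.
A set that does not contain $Z$ has $V(S)\le3(k-2)+2=3(k-1)-1$.

Before the call, round atoms and probabilities to rationals so finely that every $V(S)$ moves by at most $1/(8\Gamma)$.
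This needs $O(\log(nk\Gamma))$ bits per number.
The rounded optimum is at most $3k$, so the call loses at most $1/(4\Gamma)$.
For the unrounded laws its output $S$ thus has $V(S)\ge V(S^*)-1/(2\Gamma)$.

Suppose $|S^*|\ge k-1$ and consider a call with $Z\subseteq S^*$ and $|Z|=k-1$.
Then $V(S^*)\ge3(k-1)$, which forces $S\supseteq Z$.
By \eqref{eq:potential} and the promise,
\[
\Psi(S)\le\Psi(S^*)+\tfrac12\le m+\tfrac12\le\beta.
\]
Each term of $\Psi(S)$ is at most $\beta$, so $w_{\le j}(S)\ge j-1$ for every $j$.
\end{proof}

\section{Proofs for Section~\ref{sec:priority}}
\label{app:priority}

\begin{proof}[Proof of Lemma~\ref{lem:disjoint}]
Let $R=\lceil2L/\eta\rceil$ and $m=R^D$.
An element $i$ in the support of $u_j$ gets weight $R^ju_j(i)$.
Its date is $1$ if $j=1$ and $R^{j-1}+1$ otherwise.
All other elements get weight $0$.
For a date $t$, take the least $j\ge1$ with $t\le R^j$.
Then $w_{\le t}(S^*)\ge R^ju_j(S^*)\ge t$, so the promise holds.

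At date $R^j$ the output satisfies $\sum_{j'\le j}R^{j'}u_{j'}(S)\ge\rho R^j-1$.
If $u_{j'}(S)<L$ for all $j'<j$, then
\[
R^ju_j(S)\ge\rho R^j-L(1+R+\dots+R^{j-1})\ge(\rho-2L/R)R^j\ge(\rho-\eta)R^j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:priority}]
We may assume $\rho>4\eta$.
Choose an integer $G$ so large that $\sigma:=\eta/(G+2)^{D^2}$ satisfies $(1+\eta)^G\sigma\ge1$.
Two elements have the same \emph{type} if they satisfy the same inequalities among
\[
u_j(i)\ge(1+\eta)^eu_{j'}(i)\qquad(j,j'\in[D],\ e\in\{0,\dots,G\}).
\]
For each pair $(j,j')$ the valid exponents form an initial segment, so there are at most $(G+2)^{D^2}$ types.
We identify a type with its set of elements.

\emph{The call.}
For a type $C$, let $\Rel(C)=\{j:u_j(S^*\cap C)\ge\sigma\}$.
Ignore the types for which this set is empty.
For each other type define:
\begin{itemize}[itemsep=0pt]
\item $p_C$, the smallest index in $\Rel(C)$;
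\item $s_C\in\Rel(C)$, an index with $u_{s_C}(i)\le u_j(i)$ for all $i\in C$ and $j\in\Rel(C)$;
\item $z_C$, the largest number $\sigma(1+\eta)^e$, with $e\ge0$ an integer, that is at most $\min(1,u_{s_C}(S^*\cap C))$.
\end{itemize}
The index $s_C$ exists because the inequalities with $e=0$ are common to all elements of $C$.
The number of possibilities for these data depends only on $D$ and $\eta$, so we try them all.
The functions $v_C(S)=u_{s_C}(S\cap C)/z_C$ have disjoint supports, and $v_C(S^*)\ge1$ for the correct guess.
Order them by nondecreasing $p_C$.
Lemma~\ref{lem:disjoint} returns a set $S$ that is $(\rho-\eta,L/\sigma)$-good for them.

\emph{The guarantee.}
Fix $j$ and suppose that $u_{j'}(S)<L$ for all $j'\le j$.
Every type with $p_C\le j$ has $v_C(S)\le u_{p_C}(S)/\sigma<L/\sigma$.
These types form an initial segment of the order, so they all satisfy $v_C(S)\ge\rho-\eta$.
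They include every type with $j\in\Rel(C)$.

For such a type, let $e\le G$ be the largest exponent with $u_j\ge(1+\eta)^eu_{s_C}$ on $C$.
Then $u_j(S\cap C)\ge(\rho-\eta)(1+\eta)^ez_C$.
Moreover,
\[
(1+\eta)^{e+2}z_C\ge\min(1,u_j(S^*\cap C)).
\]
Indeed, if $e=G$ or $u_{s_C}(S^*\cap C)\ge1$, the left side is at least $1$.
Otherwise $u_j<(1+\eta)^{e+1}u_{s_C}$ on $C$, and $u_{s_C}(S^*\cap C)<(1+\eta)z_C$.

The types with $j\notin\Rel(C)$ contribute at most $\sigma(G+2)^{D^2}=\eta$ to $u_j(S^*)$.
So the terms $\min(1,u_j(S^*\cap C))$ of the remaining types sum to at least $1-\eta$, and
\[
u_j(S)\ge\frac{(\rho-\eta)(1-\eta)}{(1+\eta)^2}\ge\rho-4\eta.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:transfer}}
\label{app:transfer}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
The function $f_S$ is nonincreasing and at most $k$, and $\theta_h=M$.
Hence
\[
0\le\int_0^Mf_S(t)\,dt-\eps T\sum_{r=1}^hf_S(\theta_r)\le\eps kT.
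\]
Also $Mf_S(M)\le V(S)<2kT$, so $f_S(t)<2\eps k$ for $t\ge M$.
For these $t$, Lemma~\ref{lem:pb} gives $\mu_S(t)/(k+\mu_S(t))<2\eps$, and then $(1-2\eps)\mu_S(t)\le f_S(t)\le\mu_S(t)$.
Since $\int_M^\infty\mu_S=\tau(S)$, the two bounds on $V(S)$ follow from \eqref{eq:layer}.
Finally, $\tau(S)\le V(S)/(1-2\eps)\le3kT$ because $\eps\le1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
If $\OPT=0$, or if the requested accuracy is at least $\rho$, any feasible set will do.
Otherwise let the internal $\eps$ be at most $1/11$ of the requested accuracy.
The value $\OPT$ lies between the least positive mean and $\sum_i\E[X_i]$.
So Algorithm~\ref{alg:main} tries polynomially many scales, and these include the correct $T$.
The number of features, the number of guesses, and $L$ depend only on $\eps$.
This gives the running time.

Let $S^*$ be optimal.
Consider the guess that drops the features with $a(S^*)<\gamma$ and gives every other feature the largest allowed target not exceeding $\min(a(S^*),\Lambda)$.
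Let $S$ be the good set of Lemma~\ref{lem:priority}.
Put $\lambda=\rho-5\eps$, so that $\eps\le\lambda\le(\rho-4\eps)/(1+\eps)$.
Since $Lz_a\ge\Lambda$ for all targets, each retained feature $a$ satisfies
\begin{equation}
\label{eq:feature}
a(S)\ge\lambda\min(a(S^*),\Lambda),\quad\text{unless $a'(S)\ge\Lambda$ for some feature $a'$ listed no later than $a$.}
\end{equation}

\emph{The tail.}
By Lemma~\ref{lem:proxy}, $a_0\le3<\Lambda$ on all of $\F$.
Whether $a_0$ is retained or dropped, we get $\tau(S)\ge\lambda\tau(S^*)-\eps kT$.

\emph{The layers.}
We claim that for every $r$,
\begin{equation}
\label{eq:perlayer}
f_S(\theta_r)\ge\lambda(1-\eps)f_{S^*}(\theta_r)-\eps^2k.
\end{equation}
If $\mu_S(\theta_r)\ge k/\eps$, then $f_S(\theta_r)\ge(1-\eps)k$ by Lemma~\ref{lem:pb}, which suffices.

Otherwise $\mu_S(\theta_{r'})<k/\eps$ for all $r'\ge r$.
Every feature of these layers is then below $1/\eps$ on $S$, so the exception in \eqref{eq:feature} does not occur at layer $r$.
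A retained feature of layer $r$ thus satisfies $1/\eps>a(S)\ge\lambda\min(a(S^*),\Lambda)$.
Since $\lambda\Lambda\ge1/\eps$, this means $a(S)\ge\lambda a(S^*)$.
Delete from $(p_{i,r})_{i\in S^*}$ the coordinates that lie in dropped buckets.
Their mass is at most $(J+1)\gamma k=\eps^2k$.
Lemma~\ref{lem:pb} bounds the cost of the deletion, and Lemma~\ref{lem:bucket} applies to what remains.
This proves \eqref{eq:perlayer}.

\emph{Summation.}
Adding the tail and the $h$ layers gives $U(S)\ge\lambda(1-\eps)U(S^*)-2\eps kT$.
By Lemma~\ref{lem:proxy} and $kT\le\OPT$,
\[
V(S)\ge(1-2\eps)\bigl(\lambda(1-\eps)-3\eps\bigr)\OPT\ge(\rho-11\eps)\OPT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are trivial.
Proposition~\ref{prop:necessity} gives (a)$\Rightarrow$(d), since $k$ is fixed and the accuracy depends only on $m$.
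Theorem~\ref{thm:transfer} gives (d)$\Rightarrow$(c).
In both reductions the exponent of $|I|$ is independent of $m$ and $\eps$, which proves the EPTAS version.
Each reduction needs only one particular call to succeed and evaluates all outputs exactly, which proves the randomized versions.
\end{proof}

\section{Proofs for Section~\ref{sec:limits}}
\label{app:limits}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Pathwise, $\Topk(S)\le\sum_{i\in S\cap P}X_i+\min(k,\sum_{i\in S\cap Q}X_i)$.
Hence
\[
\frac{V(S)}k\le\frac{|S\cap P|}{\alpha a}+\min\Bigl(1,\frac{|S\cap Q|}{\delta b}\Bigr).
\]
For the two kinds of lopsided set this is at most $1+\delta/\alpha$ and $1+3\delta$, respectively.
A full set has $\mu_S\ge k/\delta$ on $[0,1)$ and $\mu_S\ge\delta k/\alpha$ on $[1,1/\delta)$.
By Lemma~\ref{lem:pb}, $f_S$ is at least $k/(1+\delta)$ on the first interval and $k\delta/(\alpha+\delta)$ on the second.
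Now apply \eqref{eq:layer}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Given $A\subseteq\mathbb{F}_q^2$, the algorithm of Guruswami and Sudan~\cite{gs} lists, in time polynomial in $q$, all polynomials of degree less than $\ell$ whose graphs meet $A$ in more than $2\sqrt{\ell|A|}$ points.
Run it on each of the at most $q^2$ nonempty level sets and collect the polynomials with $0$-$1$ coefficients.
If $|A|>4\ell^3$, then $2\sqrt{\ell|A|}\le|A|/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Let $\varphi$ be a formula with $\ell$ variables.
Put $a'=\lceil\alpha q/(1-1/\ell)\rceil$, and allow only those $\ell\ge2$ for which $s\le a'$; this includes all large $\ell$.
Let $P$ and $Q$ be two copies of $\mathbb{F}_q^2$, and let $H_y$ be the union of the two copies of $C_y$.
A set $S$ is feasible if one of the following holds:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
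\item $|S\cap P|\le a'$ and $|S\cap Q|\le s$;
\item $|S\cap P|\le s$;
\item $S\subseteq H_y$ for some $y$ that satisfies $\varphi$.
\end{enumerate}
The family is downward closed.
A set that violates (2) has more than $\ell$ points in $P$, and these determine at most one $y$ by interpolation.
So membership is polynomial.

\emph{Max-sum.}
Let $D_1$ consist of the $a'$ heaviest elements of $P$ and the $s$ heaviest of $Q$.
Let $D_2$ consist of the $s$ heaviest elements of $P$ and all of $Q$.
These are optimal among the sets of kinds (1) and (2).
Return the heaviest of $D_1$, $D_2$, and the sets $H_y$ for satisfying assignments $y\in\mathcal L(w|_P)\cup\mathcal L(w|_Q)$.

Let $y$ be on neither list.
We claim that every level set $A$ of $w$ satisfies
\begin{equation}
\label{eq:level}
\alpha|H_y\cap A|\le\Bigl(1-\frac1\ell\Bigr)|D_1\cap A|+\frac1\ell|D_2\cap A|.
\end{equation}
We check this separately on $P$ and on $Q$.
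Let $N$ be the size of $A$ on the side considered.
If $N\le s$, both $D_1$ and $D_2$ contain all $N$ elements.
If $N>s$, then $H_y$ contains at most $\min(N/\ell,q)$ of them.
On $Q$, the second term of \eqref{eq:level} equals $N/\ell$.
On $P$, the first term equals $(1-1/\ell)\min(N,a')\ge\min(N/\ell,\alpha q)$.
This proves \eqref{eq:level}.
Integrating over levels gives $\alpha w(H_y)\le\max(w(D_1),w(D_2))$, and (i) follows.

\emph{Hardness.}
Choose a rational $\delta$ for which the ratio in Lemma~\ref{lem:two} is below $\alpha/(1+\alpha)+\eps$, and take $a=b=q$.
For large $\ell$, all sets of kinds (1) and (2) are lopsided, because $s/q\to0$ and $a'/q\to\alpha$.
Each $H_y$ is full.
Evaluating $V$ on the output of an algorithm with the stated ratio therefore decides whether $\varphi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pareto}]
Keep $\varphi$, $P$, $Q$ and $H_y$ as above.
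Now call $S$ feasible if $\min(|S\cap P|,|S\cap Q|)\le\ell s$, or if $S\subseteq H_y$ for a satisfying $y$.
Since $\ell s/q\to0$, a $\rho$-Pareto algorithm for the criteria $|S\cap P|/q$ and $|S\cap Q|/q$ decides satisfiability.

By Theorem~\ref{thm:main}, it remains to give a $1$-solver.
The sets of the first kind have a pseudopolynomial exact-sum algorithm, by dynamic programming over weight and the two cardinalities.
The solver in the proof of Corollary~\ref{cor:inst}(ii) therefore succeeds if one of them satisfies the promise.
Otherwise some satisfying $y$ has $w_{\le j}(H_y)\ge j$ for all $j$.
If $\ell<2m$, try all $2^\ell$ assignments.

Assume $\ell\ge2m$.
For each date $j$ and each side, restrict $w$ to that side and set the weights of elements dated after $j$ to zero.
Test every assignment that Lemma~\ref{lem:decode} lists for one of these $2m$ weight functions.
Let $Z$ be the union of the $s$ heaviest elements of each function.
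Then $Z$ has at most $\ell s$ elements on each side, so $Z\cup P$ and $Z\cup Q$ are feasible.
Test these two sets as well.

Suppose $y$ is not listed.
Every level set $A$ of the $2m$ functions satisfies $|H_y\cap A|\le|Z\cap A|+|A|/\ell$, since $A\subseteq Z$ when $|A|\le s$.
Integrating gives
\[
j\le w_{\le j}(H_y)\le w_{\le j}(Z)+w_{\le j}(P\cup Q)/\ell.
\]
So $w_{\le j}(Z)\ge j-1$ as long as $w_{\le j}(P\cup Q)\le2m$.
If this total ever exceeds $2m$, then from the first such date onward one fixed side supplies more than $m$.
Hence $Z\cup P$ or $Z\cup Q$ is a solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:container}]
We first prove a claim.
Let $C\subseteq\Omega$ and $W\subseteq C^j$ with $|W|\ge\sigma N^j$, where $\sigma>0$.
Then there is a list of at most $(N+1)^{j-1}$ subsets of $C$, each of size at least $\sigma2^{1-j}N$, such that every $H$ with $H^j\cap W=\emptyset$ is disjoint from one of them.

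For $j=1$, list $W$ itself.
For $j>1$, let $W_x=\{u:(x,u)\in W\}$ and $D=\{x:|W_x|\ge\sigma N^{j-1}/2\}$.
Counting gives $|D|\ge\sigma N/2$.
List $D$, together with the inductive lists for all $W_x$ with $x\in D$.
If $H$ meets $D$ in a point $x$, then $H^{j-1}\cap W_x=\emptyset$ and the induction applies.
The list has at most $1+N(N+1)^{j-2}\le(N+1)^{j-1}$ members.
This proves the claim.

Now put $j=\lfloor\theta r\rfloor+1\le r$, and let $|C|>(1/2+\gamma)N$.
By Hoeffding's inequality, at most a $\delta/4$ fraction of $\Omega^r$ has fewer than $j$ coordinates in $C$.
So at least $\delta N^r/4$ tuples of $A$ have at least $j$ coordinates in $C$.
For some set of $j$ positions, at least $\delta2^{-r-2}N^r$ of them lie in $C$ at all those positions.
Their projection is a set $W\subseteq C^j$ with $|W|\ge\delta2^{-r-2}N^j$, and $H^j\cap W=\emptyset$ for every light $H$.
The claim gives at most $(N+1)^r$ subsets of $C$, each of size at least $\kappa N$ with $\kappa=\delta2^{-2r-1}$, such that every light set avoids one.

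Start from $C=\Omega$.
While $|C|>(1/2+\gamma)N$, branch over the listed subsets and remove the chosen one from $C$.
Every light set lies inside some leaf.
The depth is at most $1/\kappa$, so there are at most $(N+1)^{r/\kappa}\le N^{2r/\kappa}$ leaves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bip}]
Choose a rational $\delta$ for which the ratio in Lemma~\ref{lem:two}, with $\alpha=1$, is below $1/2+\eps$.
Fix $\zeta>0$, apply Theorem~\ref{thm:khot}, and write $N=|\Omega|$.
Choose $\gamma\in(0,1/(2d))$ with $c_1:=c_0/(1-2d\gamma)<c$.

In the unsatisfiable case, every $C$ with $|C|\le(1/2+\gamma)N$ contains at most a $c_1$ fraction of $\mathcal E$.
To see this, we may assume $|C|\ge N/2$.
A random subset of $C$ of size $N/2$ omits a given point of $C$ with probability at most $2\gamma$.
It therefore keeps each member of $\mathcal E$ inside $C$ with probability at least $1-2d\gamma$.

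\emph{The graph.}
Take $\theta$, $r$ and $K$ as in Lemma~\ref{lem:container}, with $2^{r-1}\ge k$.
Let $t$ be the least integer with $(c/c_1)^t\ge4N^K/\delta^2$, and let $n_Q=\lceil30Nk/(\delta c_1^t)\rceil$.
Then $t=O(\log N)$ and $n_Q=N^{O(1)}$.
Let $P=\Omega^r$.
Let $Q$ consist of $n_Q$ independent samples, each the union of $t$ independent uniform members of $\mathcal E$.
Join $u\in P$ to $H\in Q$ if more than $\theta r$ coordinates of $u$ lie in $H$.
Put $a=(1-\delta)N^r\ge k$ and $b=n_Qc^t/2\ge k/\delta$.

\emph{Satisfiable case.}
Let $\Omega_0$ be the half of $\Omega$ given by Theorem~\ref{thm:khot}.
By Hoeffding's inequality, at least $a$ tuples have at most $\theta r$ coordinates in $\Omega_0$.
By the Chernoff bound, at least $b$ samples lie inside $\Omega_0$, except with probability $e^{-n_Qc^t/8}<1/100$.
These tuples and samples form a full independent set.

\emph{Unsatisfiable case.}
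A fixed $C$ with $|C|\le(1/2+\gamma)N$ contains more than $2n_Qc_1^t$ samples with probability at most $e^{-n_Qc_1^t/3}\le e^{-10N}$.
By a union bound, with probability at least $99/100$ this happens for no such $C$.
Assume this event, and let $S$ be an independent set with $|S\cap P|>\delta a\ge\delta N^r/2$.
Every sample in $S\cap Q$ is light for $A=S\cap P$.
Lemma~\ref{lem:container} gives
\[
|S\cap Q|\le2N^Kn_Qc_1^t\le\delta^2b.
\]
Also $|S\cap P|\le N^r\le(1+2\delta)a$.
Thus every independent set is lopsided.

The graph has size polynomial in that of Khot's instance.
By Lemma~\ref{lem:two}, an algorithm of ratio $1/2+\eps$ would decide SAT with bounded error in time $2^{O(\nu^\zeta)}$, for every $\zeta>0$.
\end{proof}

\begin{remark}
The proof remains valid if $n_Q$ is enlarged polynomially, so we may assume $b\ge a/\delta$.
Give $P$ the deterministic value $1/a$ and $Q$ the value $1/b$, and allow $\lceil a\rceil+\lceil b\rceil$ vertices.
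A full set then contains an allowed subset of value at least $2$, while allowed subsets of lopsided sets have value $1+O(\delta)$.
So the threshold of~\cite{das} for cardinality-constrained weighted independent set in bipartite graphs also holds under the assumption of Theorem~\ref{thm:bip}.
\end{remark}

\section{Proofs for Section~\ref{sec:inst}}
\label{app:inst}

\begin{proof}[Proof of Corollary~\ref{cor:inst}]
By Theorem~\ref{thm:transfer}, it suffices to give solvers that are polynomial for fixed $m$.

(i) We follow~\cite{fc}.
Call $i$ heavy if $w_i>1/(d+m)$.
Guess the $m(d+m)$ heavy elements of $S^*$ with the earliest dates, or all of them if there are fewer.
Any further heavy element can be deleted from $S^*$, since by its date the guessed ones supply more than $m$.
The LP over the non-heavy elements, with $0\le x\le1$, the $d$ residual capacities and the $m$ residual demands, is therefore feasible.
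A vertex has at most $d+m$ fractional coordinates.
Rounding them down preserves the capacities and loses at most $1$ at each date.

(ii) Replace $w_i$ by $\min(m,\lfloor nw_i\rfloor/n)$.
The set $S^*$ still supplies at least $j-1$ by date $j$.
There are at most $(mn^2+1)^m$ vectors of rounded totals per date.
Encode each one as an integer in base $mn^2+1$ and query exact-sum.

(iii) Chekuri, Vondr\'ak and Zenklusen~\cite{cvz} treat matchings and matroid intersection with a fixed number of nonnegative linear budgets and demands.
On a feasible instance and for fixed $\eta>0$, their randomized polynomial-time algorithm respects every budget and meets every demand up to a factor $1-\eta$.
Take the demands $w_{\le j}(S)\ge j$ and $\eta=1/(2m)$.

(iv) Bhangale et al.~\cite[Theorem~1]{bkkst} give a randomized polynomial-time $0.8780$-Pareto algorithm for cuts with any fixed number of edge weightings.
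They require nonzero normalized weights to be at least $\exp(-N^{O(1)})$ on $N$ vertices, which holds after adding polynomially many isolated vertices.
Applied to the weightings $w_{\le j}$, their algorithm is a $0.8780$-solver.
\end{proof}

\end{document}
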